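# A Randomized FPTAS for Minimizing Positive Half-Product in Time Near-Linear in the Number of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study problem PHP of minimizing a positive half-product with $n$ boolean variables and non-negative integer coefficients. For every fixed $\xi>0$, a randomized fully polynomial time approximation scheme (FPTAS) is given. With probability at least $2/3$, it finds an $\varepsilon$-approximate solution in $\tilde O(n+\varepsilon^{-3/2-\xi})$ arithmetic operations. Here $\tilde O$ hides factors polylogarithmic in $n$, $1/\varepsilon$ and the coefficients. No convexity is assumed. Earlier bounds are at least of order $n^2/\varepsilon$, even for convex instances. The result applies to single machine scheduling with fully compressible processing times.

## 1. Problem PHP (positive half-product) and its approximation

Problem PHP is to find a vector $x\in\{0,1\}^n$ minimizing

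$$F(x)=\sum_{1\le i<j\le n}a_ib_jx_ix_j+\sum_{j=1}^n h_j(1-x_j)+\sum_{j=1}^n g_jx_j+D,$$

where all coefficients are integers between $0$ and $M\ge1$. For $0<\varepsilon\le1$, a vector $x$ is *$\varepsilon$-approximate* if $F(x)\le(1+\varepsilon)\min F$.

Badics and Boros [2] showed that minimizing a half-product without the constant term is NP-hard, and gave a FPTAS for it. Janiak, Kovalyov, Kubiak and Werner [7] introduced problem PHP and approximated it in $O(n^2\log A/\varepsilon)$ time, where $A=\sum a_j$. (In their extended abstract, the displayed definition has a minus sign before the $g$-term. Their decomposition lemma and their application use the plus sign, as we do.)

Erel and Ghosh [5] obtained the bound $O(n^2/\varepsilon)$ for half-products without the constant term, and extended their scheme to non-negative half-products with a constant. Kellerer and Strusevich [8] obtained $O(n^2/\varepsilon)$ for convex instances of PHP. We know of no published subquadratic scheme for PHP.

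Our bound $\tilde O(n+\varepsilon^{-3/2-\xi})$ has the parameters $n$ and $1/\varepsilon$ in separate terms. In particular, relative error $n^{-0.66}$ is reached in near-linear time. Unlike the schemes above, ours is randomized. Like that of [7], it is not strongly polynomial.

Put $L=\log_2(2nM/\varepsilon)$. The notation $\tilde O$ hides a power of $L$. This power and all constants may depend on $\xi$. Time is measured in unit-cost operations on real numbers.

## 2. A near-linear time randomized FPTAS for problem PHP

The scheme is a dynamic program over concave value functions. It recursively localizes both the argument and the slope of the value function. This fixes some variables, and the remaining ones are replaced by a small weighted sample. The sample is large only if the ratios $b_j/a_j$ differ substantially. However, two variables with substantially different ratios are both free in only a few subproblems.

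We use the decomposition of the objective from [7] and the approximation of value functions, as in Halman et al. [6] and Rote [10]. We also use balanced merging, as in Chan's knapsack scheme [3], and sampling by repeated low-discrepancy halving (see Matoušek [9]). Two published results serve as subroutines.

**Fact 1** (Alweiss, Liu and Sawhney [1, Theorem 1.1]). Given $m$ vectors in $\mathbb R^k$ of Euclidean norm at most 1, a randomized algorithm finds, with probability at least $1/2$, signs for which all signed prefix sums have maximum norm $O(\log(2mk))$. Each step touches only the non-zero entries of one vector. Failure is detected, so the algorithm can be repeated until it succeeds.

**Fact 2** (Dong, Lee and Ye [4, Theorem 1.1]). Consider the program $\min\{c^\top x: Qx=f,\ l\le x\le u\}$ with $m$ variables and a matrix $Q$ of full row rank. Call two rows adjacent if some column is non-zero in both. Suppose that a tree decomposition of this graph of constant width is given, and that some feasible point has slack $\zeta$ in all bounds. Put $R=\|u-l\|_2$. For $0<\theta\le1/2$, a feasible point within $\theta\|c\|_2R$ of the optimal value can be found in expected time $\tilde O(m\log(R/(\theta\zeta)))$.

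A *list* $J$ is a sequence of *items* $(a_j,b_j,c_j)$, and $a_j$ is the *size* of item $j$. We identify 0-1 vectors with sets of items. Write $a(x)=\sum a_jx_j$ and $b(x)=\sum b_jx_j$, and let $x_{<j}$ and $x_{>j}$ be the parts of $x$ before and after $j$.

An *envelope* is the minimum $V$ of finitely many lines $s\mapsto Bs+C$. A line is *active* where it attains the minimum. Define

$$q(x)=\sum_{i<j}a_ib_jx_ix_j+\sum_j c_jx_j,\qquad \Phi_J(x,s;V)=q(x)+s\,b(x)+V(s+a(x)),$$

and let $T_JV(s)$ be the minimum of $\Phi_J(x,s;V)$ over 0-1 vectors $x$. Then $T_JV$ is an envelope too. The first lemma follows by expanding these definitions.

**Lemma 1** (a) If $J$ is a list $P$ followed by a list $P'$, then $T_J=T_PT_{P'}$.

(b) If $V$ is a single line of slope $B$, then $\Phi_J$ is affine in each $x_j$, with coefficient
$$c_j+b_j(s+a(x_{<j}))+a_j(B+b(x_{>j})).$$

(c) Let $E$ and $J'$ be disjoint sublists of $J$, and let $s_0,B_0$ be numbers. In $J'$, replace $c_j$ by
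$$c'_j=c_j+b_j(s_0+a(E_{<j}))+a_j(B_0+b(E_{>j})),$$
and put $V'(t)=V(s_0+a(E)+t)-B_0t$. Then, for $x\subseteq J'$,
$$\Phi_J(E\cup x,s;V)=q(E)+s\,b(E)+B_0(s-s_0)+\Phi_{J'}(x,s-s_0;V').$$

**Lemma 2** Suppose that the slope of an envelope varies by at most $\beta$ on an interval of length $\ell$. Then the minimum of some $O(1+\sqrt{\ell\beta/\delta})$ of its lines exceeds it by at most $\delta$ on this interval.

**Proof.** Let $p=1+\lfloor\sqrt{\ell\beta/\delta}\rfloor$. Cut the interval into at most $2p$ pieces of length at most $\ell/p$, inside which the slope varies by at most $\beta/p$. Keep one line that is active inside each piece. The error is at most $\ell\beta/p^2$. ∎

We call this operation *trimming with tolerance $\delta$*. It never decreases the envelope at any point.

We first treat a normalized problem. A pair $(J,V)$ is a *$\Lambda$-instance* if all slopes of $V$ lie in $[-\Lambda,\Lambda]$ and

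$$0<a_j\le\Lambda,\qquad \rho_j:=b_j/a_j\in[1,2],\qquad |c_j|\le\Lambda a_j\qquad(j\in J).$$

In all our instances, $|J|\le n$, and $\Lambda$ and the sizes lie between $2^{-O(L)}$ and $2^{O(L)}$. Put $\mu=a(J)$ and $\Omega=[-\Lambda,3\Lambda]$. Given $s\in\Omega$, call $x$ *short* if $s+a(x)\le3\Lambda$. A short vector has $a(x)\le4\Lambda$.

**Lemma 3** For $s\in\Omega$, every 0-1 vector can be made short by deleting its last items, without increasing $\Phi_J$. The upper bounds on $c_j$ and on the slopes of $V$ are not needed for this.

**Proof.** If $x$ is not short and $j$ is its last item, then $t=s+a(x)-a_j>2\Lambda$. The item contributes
$$c_j+b_jt+V(t+a_j)-V(t)\ge(-\Lambda+2\Lambda-\Lambda)a_j=0.\qquad∎$$

An envelope $W$ is a *$K$-estimate* for a $\Lambda$-instance if two conditions hold for every $s\in[-\Lambda,\Lambda]$:

- $W(s)\le T_JV(s)+K\Lambda$;
- a 0-1 vector $x$ with $\Phi_J(x,s;V)\le W(s)$ can be recovered from the stored computation.

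All time bounds below include one recovery.

A $\Lambda$-instance $(J',V')$ *replaces* $(J,V)$ if, for a known number $e$, a constant $K'$ and all $|s|\le\Lambda$,

- $T_{J'}V'(s)\le T_JV(s)+e+K'\Lambda$;
- each $x'$ can be converted into an $x$ with $\Phi_J(x,s;V)\le\Phi_{J'}(x',s;V')-e+K'\Lambda$.

Adding $K'\Lambda-e$ then turns a $K$-estimate for $(J',V')$ into a $(K+2K')$-estimate for $(J,V)$.

By Lemma 3, trimming $V$ on $\Omega$ with tolerance $\Lambda$ is a replacement. So is changing the $b_j$ to obtain new ratios $\rho'_j\in[1,2]$, provided that

$$\sum_j x_ja_j|\rho_j-\rho_j'|=O(1)\quad\text{whenever }a(x)\le4\Lambda.\tag{1}$$

Indeed, the value of a short vector changes by at most $3\Lambda$ times this sum.

**Lemma 4** If all ratios of a $\Lambda$-instance equal $\rho$ and $V$ has $O(1+\sqrt\Lambda)$ lines, then a $10$-estimate can be found in time $\tilde O\big(|J|+\mu+\sqrt{(1+\mu)(1+\Lambda)}\big)$.

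**Proof.** We may assume that $J$ is not empty. Put $\pi_j=c_j/a_j-\rho a_j/2$, so that $|\pi_j|\le2\Lambda$. Then
$$q(x)=\rho\,a(x)^2/2+\sum_j\pi_ja_jx_j,$$
which does not depend on the order of the items. Sort the items by $\pi_j$, and build a balanced binary tree with $H=O(L)$ levels on them. Put $\kappa=\max\{1,\Lambda/\mu\}/H$.

Fix $s$, a line of $V$, and all variables outside a node $I$. The objective then depends on $x\subseteq I$ only through $q(x)+y\,a(x)$, for some number $y$. If $y$ is outside the interval
$$Y_I=\big[-\max_{j\in I}\pi_j-2a(I),\ -\min_{j\in I}\pi_j\big],$$
then $\emptyset$ or $I$ minimizes this expression.

Construct a family of subsets at each node, starting from the leaves. First form all unions of a set from each child. Group them into classes $2^k\le a(x)<2^{k+1}$. In each class, trim the lines $y\mapsto q(x)+y\,a(x)$ on $Y_I$ with tolerance $\kappa2^k$. Always keep $\emptyset$ and $I$. For every $y$, a discarded set $x$ can now be exchanged for a kept set at a loss of at most $\kappa a(x)$.

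There are $O(L)$ classes. Hence node $I$ keeps $\tilde O(1+\sqrt{|Y_I|/\kappa})$ sets and takes time $\tilde O(1+|Y_I|/\kappa)$. On each level,
$$\sum_I|Y_I|/\kappa\le(4\Lambda+2\mu)/\kappa\le6H\mu.$$
Let $W$ be the envelope obtained by combining every set at the root with every line of $V$. The time bound follows.

To bound the error, fix $s\in[-\Lambda,\Lambda]$ and a line of $V$. Take a best combination $x$ of the untrimmed families on one level, and put $u=a(x)$. It is no worse than $\emptyset$, so $u^2/2-5\Lambda u\le0$. Exchanging its parts one at a time loses at most $\kappa\min\{10\Lambda,\mu\}\le10\Lambda/H$. Sum this over the levels. ∎

Fix an integer $d$, to be chosen in terms of $\xi$, and put $G=80^d$. For a $\Lambda$-instance, let $\rho$ be a median of the ratios weighted by the sizes. Define

$$\Delta=\sum_j a_j\big(|\rho_j-\rho|-G/\Lambda\big)_+,\qquad Z=\sum_{i,j}a_ia_j\big(|\rho_i-\rho_j|-G/\Lambda\big)_+ .$$

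For each $j$, the items $i$ with $|\rho_i-\rho_j|\ge|\rho-\rho_j|$ have total size at least $\mu/2$. Therefore

$$\Delta\le\mu,\qquad \mu\Delta\le2Z.\tag{2}$$

For multipliers $w_j\ge0$, let $J^w$ be the list of the items $(w_ja_j,w_jb_j,w_jc_j)$ with $w_j>0$.

**Lemma 5** Let $\Lambda\ge1$. Random multipliers with the following properties can be found in expected time $\tilde O(|J|)$.

(a) $\mathbb Ew_j=1$, and $w_i,w_j$ are independent whenever $|\rho_i-\rho_j|>1/\Lambda$.

(b) $(J^w,V)$ is a $\Lambda$-instance with all sizes at least $1/\tilde O(\sqrt\Lambda)$, and $\mathbb E|J^w|=\tilde O(\mu+\sqrt{Z\Lambda})$.

(c) For any prescribed constant $C_0$, the sample is *good* with probability at least $1-2^{-C_0L}$. This means that the size of each interval of $J$ changes by at most 2, and that $(J^w,V)$ replaces $(J,V)$. The conversion takes expected time $\tilde O(|J|)$.

**Proof.** *Construction.* Put item $j$ into class $k_j=\lfloor(\rho_j-\rho)\Lambda\rfloor$. Let $\nu$ be a sufficiently small constant multiple of $L^{-4}$, and put $\nu_k=\nu/\sqrt{1+|k|}$. Start with $w_j=1$ and treat the classes independently.

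In class $k$, perform rounds $t=t_0,\dots,0$, where $t_0=O(L)$ is large enough to reach the smallest item. Round $t$ treats the items whose current size $w_ja_j$ lies in $(2^{-t-1}\nu_k,2^{-t}\nu_k]$. Rank these items by $c_j/a_j$. As in [1, Section 3.1], represent an item by the incidence vector of the dyadic intervals containing its rank. Multiply this vector by the current size.

After a common scaling, apply Fact 1 to these vectors in list order. For each prefix of the list and each threshold on $c_j/a_j$, the signed size of the items in the prefix and below the threshold is then $O(L^3)2^{-t}\nu_k$. Reverse all signs with probability $1/2$. Double $w_j$ for the positive items, and set $w_j=0$ for the negative ones.

Property (a) is immediate. Every surviving item of class $k$ has size above $\nu_k$, and every enlarged item has size at most $2\nu\le1$. By the Cauchy–Schwarz inequality,
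$$\mathbb E|J^w|\le\sum_j a_j/\nu_{k_j}\le\nu^{-1}\sqrt{\mu\big((G+2)\mu+\Lambda\Delta\big)}.$$
Together with (2), this gives (b).

*Discrepancy.* To prove (c), round each ratio in $J$ and $J^w$ to the smallest ratio of its class. By (1), this is a replacement in either direction, so it suffices to treat the rounded lists. For these, write $v_j=(a_j,b_j)$.

There are $O(|J|^3)$ distinct sets of the form $S=\{j\le k: c_j+v_j\cdot\gamma<0\}$ with $\gamma\in\mathbb R^2$. Within a class, such a set is given by a prefix and a threshold. Thus each coordinate of $\sum_{j\in S}(w_j-1)v_j$ is the final value of a martingale over the classes and rounds. The squared bounds on its increments sum to $O(L^6\sum_k\nu_k^2)=O(L^7\nu^2)$. By Azuma's inequality and a union bound, with the required probability,

$$\Big\|\sum_{j\in S}(w_j-1)v_j\Big\|_\infty\le1\quad\text{for all these sets }S.\tag{3}$$

Every prefix is such a set, which proves the claim about intervals.

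*Transfer of solutions.* Assume (3). Let $(p,p')$ be $(\mathbf 1,w)$ or $(w,\mathbf 1)$, and let $m=|J|$. Put
$$\psi_j(\gamma)=\min\{0,c_j+v_j\cdot\gamma\},\qquad e_k=\sum_{j\le k}(p_j-p'_j)\psi_j .$$
The gradients of $e_k$ are bounded by (3), so $|e_k(\gamma)-e_k(\gamma')|\le\|\gamma-\gamma'\|_1$. We claim that for each 0-1 vector $x'$ there is an $x\in[0,1]^m$ with

$$\Big\|\sum_{j\le k}(p_jx_j-p'_jx'_j)v_j\Big\|_\infty\le1\ \ (k\le m),\qquad \sum_jc_j(p_jx_j-p'_jx'_j)\le e_m(0).\tag{4}$$

Minimize the last sum subject to the prefix constraints. Take Lagrange multipliers $\lambda_k\in\mathbb R^2$, and put $\gamma_j=\sum_{k\ge j}\lambda_k$ and $\gamma_{m+1}=0$. The dual function is
$$\sum_jp_j\psi_j(\gamma_j)-\sum_jp'_jx'_j(c_j+v_j\cdot\gamma_j)-\sum_k\|\lambda_k\|_1\le\sum_j(p_j-p'_j)\psi_j(\gamma_j)-\sum_k\|\lambda_k\|_1.$$
By summation by parts, the right-hand side equals
$$e_m(0)+\sum_k\big(e_k(\gamma_k)-e_k(\gamma_{k+1})-\|\lambda_k\|_1\big)\le e_m(0).$$
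Linear programming duality gives both feasibility and (4).

Now let $x'$ be short for $J^{p'}$, and fix a line of $V$ that is active for it. Put $(y_j,z_j)=p_jx_jv_j$ and $(y'_j,z'_j)=p'_jx'_jv_j$. The quadratic terms differ by
$$\sum_jz_j\sum_{i<j}(y_i-y'_i)+\sum_iy'_i\sum_{j>i}(z_j-z'_j)=O(\Lambda).$$
The terms containing $s$ or the slope of the line also differ by $O(\Lambda)$. By Lemma 1(b), one pass rounds $x$ to a 0-1 vector without loss. So the value increases by at most $e_m(0)+O(\Lambda)$. The two choices of $(p,p')$ give the two conditions of a replacement, with $e=\sum_j(w_j-1)\min\{0,c_j\}$.

Only the direction $p=\mathbf 1$ has to be computed. Relax the prefix bounds in (4) to 2, and allow additive error 1 in the objective. This affects only the constants. Introduce the prefix sums as variables, linked by their $2m$ recurrence equations. These rows are independent, and the rows of consecutive indices form a path decomposition of width 3. Moving a solution of (4) a fraction $1/(2+2\mu)$ of the way to the centre of the cube gives slack $2^{-O(L)}$. Hence Fact 2 applies. ∎

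We can now describe the recursion. Its initial input is a $\Lambda_0$-instance of total size $\mu_0$, together with a number $N\ge\max\{2,\Lambda_0,\mu_0\}$, $N=2^{O(L)}$. Put $r=\max\{\lceil N^{1/d}\rceil,20K_0\}$, where $K_0$ is the constant of Lemma 6 below.

The initial list is the *segment* of depth 0. Cut each segment of depth $k<d$ greedily into segments of depth $k+1$, each of which is a single item or has size at most $N/r^{k+1}$. Any two consecutive pieces together exceed this size, so there are at most $3r$ pieces. A call of depth $k$ works on items from one segment of depth $k$.

Each item carries an *offset* $o_j=(X_j,Y_j)$, initially zero. An application of Lemma 1(c) adds $(s_0+a(E_{<j}),\,B_0+b(E_{>j}))$ to it. With the superscript $0$ denoting initial data, we always have

$$c_j/a_j=c_j^0/a_j^0+\rho_jX_j+Y_j.\tag{5}$$

Along a list, $X_j$ is non-decreasing and $Y_j$ is non-increasing. The *spread* $\sigma(P)$ of a list $P$ is the $\ell_1$-distance between its first and last offsets.

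**Procedure $\mathcal R(J,V,\Lambda)$** at depth $k$

Step 1. **(Nearly equal ratios)** Trim $V$ on $\Omega$ with tolerance $\Lambda$. If $\Delta\le2d+1$ or $k=d$, set all ratios to $\rho$, apply Lemma 4 and go to Step 4.

Step 2. **(Sampling)** Replace $J$ by $J^w$ from Lemma 5. If $\Lambda>r^2$, go to Step 3.

Otherwise, let $\underline a$ be the lower bound on sizes in Lemma 5(b). Round all $a_j,b_j$ down to multiples of $\underline a/\Lambda$. For each attainable pair of rounded sums $(a(x),b(x))$ in $[0,4\Lambda]\times[0,8\Lambda]$, find a vector with the least rounded $q(x)$ by dynamic programming. Take the envelope of the unrounded functions $\Phi_J(x,\cdot\,;V)$ of these vectors, and go to Step 4.

Step 3. **(Recursion)** Let $P_1,\dots,P_m$ be the non-empty parts of $J$ in the segments of depth $k+1$. Set $V_m=V$. For $i=m,\dots,1$, do the following.

Consider each $\lambda\in\{2^t\Lambda/r: t=0,1,\dots\}$ with $\sigma(P_i)\le\lambda\le8\Lambda$. For each such $\lambda$, consider each square $[s_0,s_0+\lambda)\times[B_0,B_0+\lambda)$ of the grid $\lambda\mathbb Z^2$ that contains a point $(t,B)$, where $t\in\Omega$ and $B$ is the slope of a line of $V_i$ active at $t$. Put $f_j=c_j+b_js_0+a_jB_0$ and
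$$E=\{j\in P_i:f_j<-6\lambda a_j\},\qquad J'=\{j\in P_i:|f_j|\le6\lambda a_j,\ a_j\le\lambda\}.$$
Skip the square if $a(E)>\lambda$. Otherwise apply Lemma 1(c), using only the lines of $V_i$ with slopes in $[B_0,B_0+\lambda)$, and compute $W'=\mathcal R(J',V',10\lambda)$. This gives the function
$$q(E)+s\,b(E)+B_0(s-s_0)+W'(s-s_0),\qquad|s-s_0|\le\lambda .$$

Let $\bar V$ be the pointwise minimum of all these functions on $\Omega$. Take the infimum of the lines with slopes in $[-\Lambda,9\Lambda]$ that lie above $\bar V$ on $\Omega$. Trim it on $\Omega$ with tolerance $\Lambda/r$ to obtain $V_{i-1}$. The result of the step is $V_0$.

Step 4. **(Estimate)** Add the constants required by the replacements that were made. Trim on $[-\Lambda,\Lambda]$ with tolerance $\Lambda$ and return the result.

The recursive calls are valid, since $|c'_j|\le(6+2+2)\lambda a_j$ and the slopes of $V'$ lie in $[0,\lambda]$. The new spread is at most $4\lambda$, so $\sigma(J)\le\Lambda$ in every call. The parameter of a child lies between $\Lambda/r$ and $80\Lambda$. The points $(t,B)$ in Step 3 lie on a monotone curve, so there are $O(\Lambda/\lambda)$ squares for each $i$ and $\lambda$.

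**Lemma 6** If all samples are good, each call of depth $k$ returns a $K_k$-estimate. The constants $K_0\ge\dots\ge K_d$ depend only on $d$.

**Proof.** At depth $d$, the list has at most one item or has size at most $1+2d$. Hence $\Delta\le2d+1$ whenever Step 1 changes the ratios. The sum in (1) is then at most $4G+2d+1$, and Lemma 4 gives the claim.

A call reaching Step 2 has $\Delta>0$, so $\Lambda>G$. The rounding in Step 2 changes each $a_j,b_j$ by a fraction of at most $1/\Lambda$. For short vectors and for stored vectors, it changes $a(x)$ and $b(x)$ by $O(1)$, and $q(x)$ by $O(\Lambda)$. This settles the case $\Lambda\le r^2$.

For Step 3 we use backward induction on $k$. Put $\eta=20K_{k+1}$, so that $\eta\le r\le\Lambda/r$.

*Choice of a square.* Let $P_i^\eta$ be $P_i$ with each $c_j$ increased by $\eta a_j$. Fix $s\in\Omega$, and take a short minimizer $x$ for $T_{P_i^\eta}V_i(s)$. Put $u=a(x)$, and let $B$ be the slope of a line of $V_i$ active at $s+u$.

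Choose the least considered $\lambda$ with $\lambda\ge u$. It exists, and $\lambda\le2(u+\sigma(P_i)+\Lambda/r)$. Take the square containing $(s+u,B)$. For this square $|s-s_0|\le\lambda$, and the coefficient in Lemma 1(b) for $P_i^\eta$ differs from $f_j$ by at most
$$b_j\lambda+a_j(\lambda+\eta+2u)\le6\lambda a_j.$$
Optimality of $x$ therefore gives $E\subseteq x\subseteq E\cup J'$. In particular, the square is not skipped. The error of its call is at most $10K_{k+1}\lambda\le\eta(u+\sigma(P_i)+\Lambda/r)$. Hence

$$\bar V(s)\le T_{P_i^\eta}V_i(s)+\eta\big(\sigma(P_i)+\Lambda/r\big)\qquad(s\in\Omega).\tag{6}$$

*Accumulated error.* Define
$$U_i=T_{P^\eta_{i+1}}\cdots T_{P^\eta_m}V+\sum_{l>i}\big(\eta\sigma(P_l)+(\eta+1)\Lambda/r\big).$$
We show that $V_i\le U_i$ on $\Omega$. This holds for $i=m$. If it holds for $i$, then (6) and Lemma 3 give $\bar V\le U_{i-1}-\Lambda/r$ on $\Omega$. By Lemma 3 again, $U_{i-1}$ has at each point of $\Omega$ an active line with slope in $[-\Lambda,9\Lambda]$. So the infimum taken in Step 3 is also at most $U_{i-1}-\Lambda/r$, and trimming gives $V_{i-1}\le U_{i-1}$.

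We have $\sum_l\sigma(P_l)\le\Lambda$ and $m\le3r$. Substituting a short minimizer for $T_JV$ into $U_0$ gives $V_0\le T_JV+(8\eta+3)\Lambda$ on $\Omega$. Thus we may take $K_k=160K_{k+1}+O(1)$, independently of $r$.

*Recovery.* Process the parts from left to right. At the current point $s\in\Omega$, recover a vector from the call that attains $\bar V(s)\le V_{i-1}(s)$. Add its set $E$, and make the result $x$ short. Then $\Phi_{P_i}(x,s;V_i)\le V_{i-1}(s)$, and we continue from $s+a(x)\in\Omega$. At the end, undo the replacements. ∎

**Lemma 7** Count time only up to the first sample that is not good. The expected time of the initial call, including all recursive calls, is
$$\tilde O\big(|J|+|V|+(1+\mu_0)N^{1/2+C_1/d}\big),$$
where $|V|$ is the number of lines and $C_1$ is an absolute constant.

**Proof.** A call is *busy* if it reaches Step 2. Below, $\mu$ and $Z$ refer to the input list of a call. By (2), a busy call has $1<\mu\le2Z$.

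For a non-initial call, charge its construction, Step 1, its sampling and its conversion to its parent. For the initial call, these operations fit the claimed bound. A busy call has $O(r^2)$ children, so its own work and its charges amount to $\tilde O(r^{O(1)}(|J^w|+\mu+\sqrt{\mu\Lambda}))$. By Lemma 5(b), the conditional expectation of this quantity is

$$\tilde O\big(r^{O(1)}\sqrt{Z(\Lambda+\mu)}\big).\tag{7}$$

The exponent of $r$ here is an absolute constant.

Fix a segment $I$ of depth $k$. We prove two bounds for sums over the busy calls on $I$:

$$\sum(\Lambda+\mu)=\tilde O(N),\qquad \mathbb E\sum Z=\tilde O\big(a^0(I)^2\big).\tag{8}$$

*First bound.* The parameters of the children of one call on one part sum to $O(\Lambda\log r)$. The depth is constant, so $\sum\Lambda=\tilde O(\Lambda_0)$. A busy call has $\Lambda\ge\max\{1,\Lambda_0/r^k\}$. Hence $\mu\le N/r^k+2d\le(N/\Lambda_0+2d)\Lambda$, and the bound follows.

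*Second bound.* Fix $i,j\in I$ and put $\theta=|\rho_i-\rho_j|$. In a call, let $\bar w_i=a_i/a_i^0$, with $\bar w_i=0$ if item $i$ is absent. The parameter has $O(\log r)$ possible values at depth $k$. It therefore suffices to show, for each such value $\Lambda^*>G/\theta$, that
$$\mathbb E\sum\bar w_i\bar w_j=\tilde O(1/\theta),\tag{9}$$
where the sum is over the calls on $I$ with parameter $\Lambda^*$.

If such a call contains both items, then (5) and the bound on the spread give
$$|c_i^0/a_i^0+\rho_iX_i+Y_i|\le\Lambda^*,\qquad|c_j^0/a_j^0+\rho_jX_i+Y_i|\le3\Lambda^*.$$
Thus $o_i$ lies in a fixed parallelogram. This parallelogram can be covered by $O(1/\theta)$ squares of side $\Lambda^*$. Fix one of them, with centre $z$.

Say that a call with parameter $\Lambda$ is *near* if it contains $i$ and $j$, has $\Lambda\ge\Lambda^*/G$, and satisfies $\|o_i-z\|_1\le C_2\Lambda$. In one level of recursion, an offset moves by $O(\Lambda)$ and the parameter grows by a factor of at most 80. So, for a suitable constant $C_2$, the calls counted in this square and all their ancestors are near.

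For each $\lambda$, only $O(1)$ grid squares can produce a near child. Hence a call has $O(\log r)$ near children. In a near call, $\theta>G/\Lambda^*\ge1/\Lambda$. By Lemma 5(a), its sampling preserves the conditional expectation of $\bar w_i\bar w_j$. By induction, the expected sum of $\bar w_i\bar w_j$ over the near calls of depth $k$ is $O(\log r)^k=\tilde O(1)$. This proves (9), and with it (8).

By the Cauchy–Schwarz inequality, (7) and (8) bound the expected cost on $I$ by $\tilde O(r^{O(1)}a^0(I)\sqrt N)$. The segments of each depth have total size $\mu_0$, which completes the proof. ∎

The next lemma removes the restriction on the ratios.

**Lemma 8** Let $\alpha,\beta,\delta>0$. Suppose that the slopes of $V$ lie in $[0,\beta]$, and that all items of $J$ satisfy
$$0\le a_j\le\alpha,\quad0\le b_j\le\beta,\quad a_j+b_j>0,\quad|c_j|\le a_j\beta+b_j\alpha.$$
One run of $\mathcal R$ with $\Lambda_0=3\alpha\beta/\delta$ and $\mu_0=\sum_j(a_j\beta+b_j\alpha)/\delta$ yields, within the time bound of Lemma 7, a function $W$ on $[0,\alpha]$ with $O(\sqrt N)$ convex pieces. If all samples are good, then for each $s\in[0,\alpha]$:

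- $W(s)\le\Phi_J(x,s;V)+O(\delta)$ for every $x$ with $a(x)\le\alpha$ and $b(x)\le\beta$;
- a vector $x$ with $\Phi_J(x,s;V)\le W(s)$ can be recovered.

**Proof.** Multiply $s$ and the $a_j$ by $\beta/\delta$, the slopes and the $b_j$ by $\alpha/\delta$, and all costs by $\alpha\beta/\delta^2$. All three parameters become $\lambda=\alpha\beta/\delta$. Define a list $\hat J$ by
$$\hat a_j=a_j+b_j,\qquad\hat b_j=a_j+2b_j,\qquad\hat c_j=c_j+(\hat a_j^2+b_j^2)/2.$$
For 0-1 vectors, $\hat q(x)=q(x)+(\hat a(x)^2+b(x)^2)/2$.

Let $\Gamma$ be a grid of $O(1+\sqrt\lambda)$ points in $[-2\lambda,3\lambda]$, including the endpoints, with spacing at most $\sqrt\lambda$. For each line $Bs+C$ of $V$ and each $z\in\Gamma$, take the line
$$\hat\ell(y)=(B-z)y+C+(B^2+z^2)/2.$$
Let $\hat V$ be the envelope of these lines. It is the sum of two envelopes, so it can be computed without listing all pairs. The pair $(\hat J,\hat V)$ is a $3\lambda$-instance. Expansion gives

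$$\begin{aligned}\Phi_{\hat J}(x,y;\hat\ell)+\tfrac12y^2+\tfrac12(s-y)^2={}&q(x)+s\,b(x)+B(s+a(x))+C\\&+\tfrac12\big(y-s+B+b(x)\big)^2+\tfrac12\big(y+\hat a(x)-z\big)^2.\end{aligned}\tag{10}$$

Compute $\hat W=\mathcal R(\hat J,\hat V,3\lambda)$, and put
$$W(s)=\min_{y\in\Gamma}\big\{\hat W(y)+y^2/2+(s-y)^2/2\big\}.$$
This is $s^2/2$ plus an envelope of $|\Gamma|$ lines. Recovery follows from (10), because its last two terms are non-negative.

For the upper bound, take the line of $V$ active at $s+a(x)$. Round $s-B-b(x)\in[-2\lambda,\lambda]$ down to $y\in\Gamma$. Then round $y+\hat a(x)\in[-2\lambda,3\lambda]$ to $z\in\Gamma$. The last two terms of (10) sum to at most $\lambda$, and Lemma 6 applies. ∎

We return to problem PHP. For a function $f$ on $[\tau,\infty)$, let $\mathrm{cl}_\beta f$ be the infimum of the lines above $f$ that have a non-negative intercept and a slope in $[0,\beta]$. Write $\mathrm{cl}\,f$ if the slope has no upper bound. For the piecewise convex functions used below, this is an upper convex hull computation on the endpoints of the pieces.

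**Algorithm $\mathcal A_\varepsilon$**

Step 1. **(Initialization)** Set $x_j=0$ and delete $j$ whenever $g_j\ge h_j$. For the other indices, subtract $g_j$ from $h_j$. Up to a non-negative constant, the objective is now
$$F_0(x)=q(x)+\sum_jh_j,\qquad\text{where }c_j=-h_j<0.$$
Let $\tau$ be the largest power of two not exceeding $\varepsilon/(4+4\sum_j(a_j+b_j))$. Put
$$F_\tau(x)=F_0(x)+\tau(\tau+a(x)+b(x)).$$
Perform Steps 2 and 3 for each power of two $U$ in $[\tau^2,\,2+2\sum h_j]$. Use $\delta=\varepsilon U/(C_3L^2)$, where $C_3$ is a sufficiently large constant.

Step 2. **(Blocks)** A *box* is a pair of powers of two $\alpha,\beta\ge\tau$ with $\alpha\beta\le4U$. It is *admissible* for $j$ if
$$\sum_{i\ge j}\min\{h_i,b_i\alpha\}\le2U\quad\text{and}\quad\sum_{i\le j}\min\{h_i,a_i\beta\}\le2U.$$
Let $\omega_j$ be the maximum of $\min\{h_j,a_j\beta+b_j\alpha\}$ over these boxes, or zero if there are none. Cut the list greedily into *blocks*, each of which is a single item or has total $\omega$-weight at most $\delta$. A *group* is a dyadic interval of blocks.

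Step 3. **(Recursion)** Compute an envelope $V_t$ on $[\tau,\infty)$ at each block boundary $t$, from right to left. At the last boundary take $\min\{\tau s,2U\}$. At any other boundary $t$, form the following *candidates*. Here $I$ starts at $t$ and ends at $t'$, and $h(I)=\sum_{j\in I}h_j$.

(i) Let $I$ be the next block. If it is a single item, take $h(I)+T_IV_{t'}$. Otherwise take $h(I)+\Phi_I(x,\cdot\,;V_{t'})$ with $x=\{j\in I:h_j>\omega_j\}$.

(ii) Let $I$ be a group, and let $(\alpha,\beta)$ be admissible for all its items. Put $E=\{j\in I:h_j>a_j\beta+b_j\alpha\}$. Skip the box unless $a(E)\le\alpha$ and $b(E)\le\beta$. For $\alpha'=\alpha,2\alpha,4\alpha,\dots,4U/\beta$, put
$$J'=\{j\in I\setminus E: a_j\le\alpha,\ b_j\le\beta,\ a_j\beta+b_j\alpha'\le4h_j\}.$$
Apply Lemma 1(c) with $s_0=B_0=0$ to $\mathrm{cl}_\beta V_{t'}$. Then obtain $W$ from Lemma 8 with parameters $\alpha',\beta,\delta$. The candidate equals
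$$h(I)+q(E)+s\,b(E)+W(s)$$
on $[\tau,\alpha]$ for $\alpha'=\alpha$, and on $(\alpha'/2,\alpha']$ for the other values of $\alpha'$. For $s>4U/\beta$ it equals $2U$.

Take the minimum of $2U$ and the functions $\mathrm{cl}\,f$ of all candidates $f$. Trim it with tolerance $\delta$ on each interval $[2^k,2^{k+1}]\subseteq[\tau,2U/\tau]$. The retained lines and the constant line $2U$ form $V_t$.

Step 4. **($\varepsilon$-approximate solution)** For each $U$ with $V_0(\tau)<2U$, recover a vector by following the best candidates from $t=0$ and $s=\tau$. Return the best vector found.

**Theorem 1** For each fixed $\xi>0$, the constants can be chosen so that, with probability at least $2/3$, Algorithm $\mathcal A_\varepsilon$ finds an $\varepsilon$-approximate solution to problem PHP within $\tilde O(n+\varepsilon^{-3/2-\xi})$ operations.

**Proof.** *Running time.* For a fixed box, the indices for which it is admissible form an interval. Over this interval, the values $\min\{h_j,a_j\beta+b_j\alpha\}$ sum to at most $4U$. There are $O(L^2)$ boxes. Hence $\sum\omega_j=O(L^2U)$, and there are $\tilde O(1/\varepsilon)$ blocks.

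In the trimming of Step 3, a line active on $[2^k,2^{k+1}]$ has slope at most $2U/2^k$, because its intercept is non-negative. By Lemma 2, each $V_t$ has $\tilde O(\varepsilon^{-1/2})$ lines.

In (ii), the coefficient $c'_j$ is a difference of two numbers in $[0,a_j\beta+b_j\alpha]$, and $0<h_j\le a_j\beta+b_j\alpha$. So Lemma 8 applies. Also $h_j\le\omega_j$ on $J'$, which gives $\mu_0\le4\omega(I)/\delta$. Since $\Lambda_0\le12U/\delta$, one value $N=\tilde O(1/\varepsilon)$ serves all runs.

Each item belongs to $O(L)$ groups. Summing Lemma 7 over the groups, the boxes and the values of $\alpha'$ and $U$ gives expected time
$$\tilde O\big(n+\varepsilon^{-1}N^{1/2+C_1/d}\big).$$
Choose $d\ge C_1/\xi$. There are $2^{O(L)}$ samples, so we can make all of them good with probability at least $0.9$. Stop the algorithm at ten times the bound on the expected time. By Markov's inequality, it finishes with good samples with probability at least $0.8$. Assume this from now on.

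*Recovery.* If $V_t(s)<2U$, some candidate has value at most $V_t(s)$ at $s$. It yields a set $x\subseteq I$ with $h(I)+\Phi_I(x,s;V_{t'})\le V_t(s)$. Since $h(I)+q(x)+s\,b(x)\ge0$, we have $V_{t'}(s+a(x))<2U$ and can continue. So the recovered vector satisfies $F_\tau(x)\le V_0(\tau)$.

*Structure of an optimal vector.* Let $x^*$ minimize $F_\tau$, and consider the $U$ with $U/2<F_\tau(x^*)\le U$. Put
$$A_j=\tau+a(x^*_{<j}),\qquad B_j=\tau+b(x^*_{>j}).$$
Round these numbers up to powers of two $\alpha_j,\beta_j$. Since $A_jB_j\le F_\tau(x^*)$, they form a box.

Each $i\ge j$ contributes either $h_i$ or $b_iA_i\ge b_i\alpha_j/2$ to $F_\tau(x^*)$. Symmetrically, each $i\le j$ contributes $h_i$ or $a_iB_i\ge a_i\beta_j/2$. Thus the box is admissible for $j$. By Lemma 1(b),

$$h_j>a_j\beta_j+b_j\alpha_j\ \Longrightarrow\ x_j^*=1\ \Longrightarrow\ 2h_j\ge a_j\beta_j+b_j\alpha_j.\tag{11}$$

Call an item *critical* if it is first or last, or if its box differs from that of a neighbour. The sequences $\alpha_j$ and $\beta_j$ are monotone, so there are $O(L)$ critical items. The list therefore splits into $O(L^2)$ pieces of two kinds: blocks containing a critical item, and groups containing none.

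*Error.* Let $\ell_t(s)=h(P)+\Phi_P(x^*\cap P,s;V^\circ)$, where $P$ is the list after boundary $t$ and $V^\circ(s)=\tau s$. This line has a non-negative intercept and slope $\tau+b(x^*\cap P)$. Moreover, $\ell_0(\tau)=F_\tau(x^*)$.

Take a piece $I$ from $t$ to $t'$, and suppose that $V_{t'}\le\ell_{t'}+e$ on $[\tau,\infty)$, where $e\ge0$. We show that some candidate is at most $\ell_t+e+O(\delta)$ on $[\tau,\infty)$.

For a block, use (i). The case of a single item is immediate. Otherwise, the set used in (i) is contained in $x^*$ by (11). Omitting the remaining items of $x^*\cap I$ costs at most $\omega(I)\le\delta$, because $V_{t'}$ is non-decreasing.

In a group without critical items, all items and the two neighbours of the group share one box $(\alpha,\beta)$. Use (ii) with this box. We have $a(x^*\cap I)\le\alpha$ and $b(x^*\cap I)\le\beta$. Also $E\subseteq x^*$ by (11), so the box is not skipped. The slope of $\ell_{t'}$ is at most $\beta$, which gives $\mathrm{cl}_\beta V_{t'}\le\ell_{t'}+e$.

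Suppose that an item $j\in x^*\cap I$ lies outside $E\cup J'$. Then (11) gives $\alpha'>\alpha$ and $b_j\alpha'>2h_j$. On the corresponding range of $s$ we have $b_js>h_j$, so deleting $j$ does not increase the cost. Lemma 8 now gives the required bound for $s\le4U/\beta$. For larger $s$, we have $\ell_t(s)\ge s\beta/2>2U$.

The operation $\mathrm{cl}$ preserves the bound, because $\ell_t+e+O(\delta)$ is one of the lines in its definition. Trimming adds at most $\delta$ on $[\tau,2U/\tau]$, and beyond this interval $V_t\le2U\le\ell_t$. By induction over the pieces, for sufficiently large $C_3$,
$$V_0(\tau)\le F_\tau(x^*)+O(L^2\delta)\le F_\tau(x^*)+\varepsilon U/8<2U.$$

Finally, $F_0\le F_\tau\le F_0+\varepsilon/4$. So the output satisfies
$$F_0(x)\le(1+\varepsilon/4)(\min F_0+\varepsilon/4).$$
If $\min F_0\ge1$, the right-hand side is at most $(1+\varepsilon)\min F_0$. If $\min F_0=0$, it is less than 1, and $F_0(x)=0$ by integrality. Restoring the non-negative constant preserves the ratio. ∎

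The best result of $k$ independent runs fails with probability at most $3^{-k}$.

For very small $\varepsilon$, one can make each item a block, omit the candidates (ii), and take $\delta=\varepsilon U/(8n)$. The same proof then gives time $\tilde O(n^{3/2}\varepsilon^{-1/2})$. Thus, up to logarithmic factors, the faster of the two variants improves on $n^2/\varepsilon$ for all $n$ and $\varepsilon$.

## 3. Single machine scheduling with fully compressible processing times

One machine has to process $n$ jobs without preemption, all of them released at time zero. We choose a job sequence and a processing time $p_j\in[0,u_j]$ for each job $j$. The objective is
$$\sum_{j=1}^n w_jC_j+\sum_{j=1}^n v_j(u_j-p_j),$$
where $C_j$ is the completion time of job $j$. In this section $u_j,v_j,w_j$ denote positive integer job data. As in [7], the problem is called $\mathrm{TWC}_0$. It has approximation schemes with running times $O(n^2\log(\sum u_j)/\varepsilon)$ [7] and $O(n^2/\varepsilon)$ [8].

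Number the jobs in non-decreasing order of $u_j/w_j$.

**Lemma 9** ([7]) Problem $\mathrm{TWC}_0$ has an optimal schedule in which each $p_j$ is $0$ or $u_j$, the jobs of length zero come first, and the other jobs follow in the order of their indices.

**Theorem 2** For each fixed $\xi>0$, an $\varepsilon$-approximate schedule for problem $\mathrm{TWC}_0$ can be found with probability at least $2/3$ in $\tilde O(n+\varepsilon^{-3/2-\xi})$ operations.

**Proof.** Sorting the jobs takes $O(n\log n)$ time. Describe a schedule of the form in Lemma 9 by setting $x_j=1$ exactly when $p_j=u_j$. Its cost is
$$\sum_{i<j}u_iw_jx_ix_j+\sum_ju_jv_j(1-x_j)+\sum_ju_jw_jx_j.$$
As observed in [7], this is a positive half-product with $a_j=u_j$, $b_j=w_j$, $h_j=u_jv_j$, $g_j=u_jw_j$ and $D=0$. Apply Theorem 1. ∎
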